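\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Asymptotic Exactness of the\\ Power Cone Relaxation over the Standard Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\sum_{j=1}^n(\alpha_jx_j+\beta_jx_j^\kappa)$, with $\kappa>1$, over the standard simplex. Dey and Kocuk proved that, for independent coefficients uniform on $[-1,1]$, the power cone relaxation of this problem is exact with probability tending to one as $n\to\infty$. We derive their theorem from one linear inequality and the area of a triangle: a single index with $\alpha_j+\beta_j\le-1$ makes the relaxation exact, and each index has this property with probability $1/8$. We then show that the resulting bound $(7/8)^n$ on the failure probability is asymptotically twice the true value. Finally, we extend the theorem to standard normal coefficients.
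\end{abstract}

\section{Introduction}

Fix an exponent $\kappa>1$, and let $\Delta^n=\{x\in\RR^n_+:\sum_{j=1}^nx_j=1\}$. This note concerns the nonconvex set
\[
\cS^\kappa=\{(x,y)\in\Delta^n\times\RR^n: y_j=x_j^\kappa,\ j=1,\dots,n\}
\]
and its \textit{power cone relaxation}, or \textbf{P} relaxation,
\[
\cS^\kappa_P=\{(x,y)\in\Delta^n\times\RR^n: x_j^\kappa\le y_j\le x_j,\ j=1,\dots,n\}\supseteq\cS^\kappa .
\]
The relaxation is \textit{exact} for an objective $(\alpha,\beta)\in\RR^n\times\RR^n$ if the gap
\[
O_\kappa(\alpha,\beta):=\min_{(x,y)\in\cS^\kappa}\{\alpha^Tx+\beta^Ty\}-\min_{(x,y)\in\cS^\kappa_P}\{\alpha^Tx+\beta^Ty\}
\]
is zero. For $\kappa=2$, the first minimum is a separable standard quadratic program~\cite{BL}. For general $\kappa$, the set $\cS^\kappa$ models the flows and potentials around a demand node of a gas or water network~\cite{DK}.

Our aim is to simplify the proof of the main result of Dey and Kocuk \cite[Theorem~4]{DK}. To state it, put
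\[
J^+:=\{j:\beta_j>0\},\qquad J^-:=\{j:\beta_j\le0\},\qquad \mu:=\min_{j\in J^-}(\alpha_j+\beta_j).
\]
In their terminology, \textit{Case 3a} is the event that $J^+$ and $J^-$ are both nonempty and $\alpha_j\ge\mu$ for all $j\in J^+$. The theorem says that if the $2n$ coefficients are iid $\textup{Unif}(-1,1)$, then
\begin{equation}\label{eq:DK}
\Pr(\text{Case 3a})\to1\quad\text{and}\quad\Pr(O_\kappa(\alpha,\beta)=0)\to1\qquad\text{as }n\to\infty .
\end{equation}

The only earlier proof that we know is the one in~\cite{DK}, which has three stages. A case analysis, based on the extreme points of $\cS^\kappa_P$, shows that Case 3a implies exactness. Next, $\Pr(\text{Case 3a})$ is computed by conditioning on $|J^+|$, deriving the distributions of two minima, and integrating by parts to obtain a recursion. Lastly, three binomial sums are estimated. Together, these estimates give
\begin{equation}\label{eq:DKrate}
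\Pr(\text{Case 3a})\ge1-(7/8)^n-2\cdot2^{-n}-(3/8)^n ,
\end{equation}
so the rate $(7/8)^n$ is already present in~\cite{DK}. Our observation is that it is the probability that $n$ random points of a square all miss one corner triangle, and that one point in this triangle suffices for exactness. The three stages can then be dropped.

Other related work concerns quadratic objectives. It is well known that a standard quadratic program is solved at a vertex when a smallest entry of its matrix lies on the diagonal, and G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} show that the doubly nonnegative relaxation is then exact. Lemma~\ref{lem:vertex} below applies the same averaging idea to the \textbf{P} relaxation. Its hypothesis is essentially Case 3a, so we do not claim the criterion as new. Blekherman, Dey, Dunbar and Kocuk~\cite{BDDK} prove that the doubly nonnegative relaxation is exact for every separable quadratic objective. That relaxation is stronger than \textbf{P}, and their result does not give~\eqref{eq:DK}. For random matrices with independent entries, sparsity of optimal solutions is studied in~\cite{CPZ}, vertex optimality in~\cite{ChenGOE}, and exactness of the doubly nonnegative relaxation in~\cite{ChenDNN}. Our proofs use none of these results.

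The contents of this note are as follows:
\begin{itemize}
\item Section~\ref{sec:main} contains the complete proof of~\eqref{eq:DK}, with a bound slightly better than~\eqref{eq:DKrate} (Theorem~\ref{thm:main}).
\item Section~\ref{sec:further} contains two supplements, which that proof does not need.
\begin{itemize}
\item For uniform coefficients, the relaxation is inexact with probability $(\frac12+o(1))(7/8)^n$ (Proposition~\ref{prop:sharp}).
\item Statement~\eqref{eq:DK} also holds for standard normal coefficients (Proposition~\ref{prop:normal}), a case examined in~\cite{DK} by simulation.
\end{itemize}
\end{itemize}

\noindent\textbf{Notation}: We write $e^j$ for the $j$-th unit vector, and take a minimum over the empty set to be $+\infty$. The best objective value among the points $(e^j,e^j)\in\cS^\kappa$ is denoted by
\[
m:=\min_{1\le j\le n}(\alpha_j+\beta_j).
\]

\section{Exactness of the Power Cone Relaxation}
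\label{sec:main}

The deterministic part of the argument uses only the inequalities $0\le y_j\le x_j$ and the equation $\sum_jx_j=1$.

\begin{lemma}\label{lem:vertex}
Assume that $m\le\alpha_j$ for $j=1,\dots,n$. Then, $O_\kappa(\alpha,\beta)=0$ for every $\kappa>1$. If also $J^+\neq\emptyset$, then Case 3a holds.
\end{lemma}
\begin{proof}
Every $(x,y)\in\cS^\kappa_P$ satisfies $0\le y_j\le x_j$, and hence
\[
\alpha^Tx+\beta^Ty=\sum_{j=1}^n\big[\alpha_j(x_j-y_j)+(\alpha_j+\beta_j)y_j\big]\ge m\sum_{j=1}^nx_j=m .
\]
Choose $k$ with $\alpha_k+\beta_k=m$. The point $(e^k,e^k)\in\cS^\kappa$ attains this bound, so the gap is zero. Moreover, $\beta_k=m-\alpha_k\le0$. Thus $k\in J^-$ and $\mu=m\le\alpha_j$ for all $j$, which gives the second assertion.
\end{proof}

The theorem of Dey and Kocuk follows at once.

\begin{theorem}\label{thm:main}
Let the entries of $(\alpha,\beta)$ be iid $\textup{Unif}(-1,1)$. Then, for all $n\ge1$ and $\kappa>1$,
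\[
\Pr(\textup{Case 3a})\ge1-(7/8)^n-2^{-n}
\quad\text{and}\quad
\Pr(O_\kappa(\alpha,\beta)=0)\ge1-(7/8)^n .
\]
In particular, both probabilities tend to one as $n\to\infty$.
\end{theorem}
\begin{proof}
The points $(\alpha_j,\beta_j)$ are independent and uniform on the square $[-1,1]^2$, which has area $4$. The inequality $\alpha_j+\beta_j\le-1$ cuts off the triangle with vertices $(-1,-1)$, $(0,-1)$ and $(-1,0)$, which has area $1/2$. Therefore, $\Pr(m>-1)=(7/8)^n$. Whenever $m\le-1$, Lemma~\ref{lem:vertex} applies, because every $\alpha_j$ is at least $-1$. Since $\Pr(J^+=\emptyset)=2^{-n}$, both bounds follow.
\end{proof}

\begin{remark}
The event $m\le-1$ does not depend on $\kappa$, and it persists when coordinates are added. Suppose that the objectives are the initial segments of one infinite iid uniform sequence of pairs, and let $N$ be the first index with $\alpha_N+\beta_N\le-1$. Then, $N$ is geometric with mean $8$, hence almost surely finite, and the relaxation is exact for all $n\ge N$ and all $\kappa>1$.
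\end{remark}

\section{Further Probabilistic Results}
\label{sec:further}

We determine the asymptotic failure probability in Section~\ref{sec:sharp}, and treat normal coefficients in Section~\ref{sec:normal}.

\subsection{Sharpness for the uniform distribution}
\label{sec:sharp}

The proof of Theorem~\ref{thm:main} discards every instance with no point in the triangle. The next result shows that about half of these instances are indeed inexact.

\begin{proposition}\label{prop:sharp}
Let $\kappa>1$ be fixed, and let the entries of $(\alpha,\beta)$ be iid $\textup{Unif}(-1,1)$. Then,
\[
\Pr(O_\kappa(\alpha,\beta)>0)=\big(\tfrac12+o(1)\big)(7/8)^n\qquad\text{as }n\to\infty .
\]
\end{proposition}
\begin{proof}
Throughout this proof, we condition on the event $m>-1$. This event has probability $(7/8)^n$ and the gap vanishes outside it, so we must show that the conditional probability of a positive gap tends to $1/2$. Under the conditioning, the pairs $(\alpha_j,\beta_j)$ are iid with density $2/7$ on the square with the triangle removed. We ignore the null event that some $\beta_j$ is zero. Put
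\[
c_j:=\alpha_j+\min\{\beta_j,0\}\ge-1,\qquad \nu:=\min_{j\in J^+}\alpha_j ,
\]
so that $\mu$ and $\nu$ are the minima of $c_j$ over $J^-$ and $J^+$, respectively. The map $(\alpha_j,\beta_j)\mapsto(c_j,\beta_j)$ is one-to-one and preserves area, and its image contains the rectangle $(-1,0)\times(-1,1)$. Hence, $(c_j,\beta_j)$ has density $2/7$ on this rectangle.

The smallest $c_j$ is attained at a unique index almost surely, and it is negative with probability $1-(3/7)^n$. Given $c_1,\dots,c_n$, each $\beta_j$ with $c_j<0$ is uniform on $(-1,1)$. Therefore, the probability that $\nu<\mu$ tends to $1/2$. If instead $\mu\le\nu$, then $m\le\mu\le c_j\le\alpha_j$ for all $j$, and the gap is zero by Lemma~\ref{lem:vertex}. It remains to show that $\nu<\mu$ forces a positive gap, outside an event of probability $o(1)$.

For large $n$, let $\delta:=(\ln n)/n$, $L:=(\ln n)^2$ and $K:=\{j:c_j\le-1+2\delta\}$. Each of the following holds with probability tending to one:
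\begin{itemize}
\item[(i)] $\mu\le-1+\delta$. This fails with probability $(1-2\delta/7)^n\le n^{-2/7}$.
\item[(ii)] $|K|\le L$. This follows from Markov's inequality, since $|K|$ has mean $\frac87\ln n$.
\item[(iii)] $\beta_j\ge\delta(2L)^\kappa$ for all $j\in K\cap J^+$. By the union bound, this fails with probability at most $\frac47n\delta^2(2L)^\kappa$.
\end{itemize}
Assume (i)--(iii) and $\nu<\mu$, and let $z$ be the optimal value over $\cS^\kappa_P$. Let $i\in J^+$ attain $\nu$, and let $k\in J^-$ attain $\mu$. The point of $\cS^\kappa_P$ whose nonzero coordinates are $x_i=\epsilon$, $y_i=\epsilon^\kappa$ and $x_k=y_k=1-\epsilon$ has value $\mu-\epsilon(\mu-\nu)+\beta_i\epsilon^\kappa$. Taking $\epsilon>0$ small, we obtain $z<\mu$.

Suppose, for a contradiction, that some $(x,y)\in\cS^\kappa$ has value $z$. For $j\in J^-$, we have $\beta_j<0$, so optimality over $\cS^\kappa_P$ forces $y_j=x_j$, and thus $x_j\in\{0,1\}$. The value $x_j=1$ would give $z=\alpha_j+\beta_j\ge\mu$. Hence, $x$ is supported on $J^+$, and (i) yields
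\[
\sum_{j\in J^+}\big[(1+\alpha_j)x_j+\beta_jx_j^\kappa\big]=1+z<\delta .
\]
All terms here are nonnegative, and $1+\alpha_j>2\delta$ for $j\in J^+\setminus K$. It follows that $\sum_{j\notin K}x_j<1/2$. By (ii), some $j\in K\cap J^+$ has $x_j>1/(2L)$. Then (iii) gives $\beta_jx_j^\kappa>\delta$, a contradiction.
\end{proof}

Table~\ref{tab:compare} places these estimates next to the simulation results of Dey and Kocuk.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cccc}
$n$ & 8 & 16 & 32 & 64\\
\hline
Lower bound $1-(7/8)^n$ & 0.6564 & 0.8819 & 0.9861 & 0.9998\\
Asymptotic estimate $1-\frac12(7/8)^n$ & 0.8282 & 0.9410 & 0.9930 & 0.9999\\
Simulation for $\kappa=2$ \cite[Table~1]{DK} & 0.8882 & 0.9540 & 0.9940 & 0.9999
\end{tabular}
\caption{Probability of a zero gap for uniform coefficients.}
\label{tab:compare}
\end{table}

\subsection{Exactness for the normal distribution}
\label{sec:normal}

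Normal coefficients are unbounded, so the threshold $-1$ must be replaced by one that depends on $n$. Such a threshold exists because $\alpha_j+\beta_j$ has twice the variance of $\alpha_j$. A similar difference in variances, between diagonal and off-diagonal entries, underlies the vertex optimality result of Chen~\cite{ChenGOE}.

\begin{proposition}\label{prop:normal}
Let $\kappa>1$, and let the entries of $(\alpha,\beta)$ be iid standard normal. Then, $\Pr(\textup{Case 3a})\to1$ and $\Pr(O_\kappa(\alpha,\beta)=0)\to1$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Let $t:=\sqrt{3\ln n}$. The union bound gives
\[
\Pr\big(\min_j\alpha_j<-t\big)\le n\exp(-t^2/2)=n^{-1/2}.
\]
Integrating the $N(0,2)$ density over $[-t-1,-t]$, we obtain
\[
p:=\Pr(\alpha_1+\beta_1\le-t)\ge(4\pi)^{-1/2}\exp\big(-(t+1)^2/4\big)=n^{-3/4-o(1)},
\]
and so $\Pr(m>-t)\le\exp(-np)\to0$. Thus, with probability tending to one, we have $m\le-t\le\min_j\alpha_j$ and $J^+\ne\emptyset$. Lemma~\ref{lem:vertex} completes the proof.
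\end{proof}

\section{Conclusion}

For uniform coefficients, the \textbf{P} relaxation is exact as soon as one pair $(\alpha_j,\beta_j)$ falls in a triangle that occupies one eighth of the square. This proves the theorem of Dey and Kocuk with the correct exponential rate. The proof of Theorem~\ref{thm:main} does not use the power cone inequalities beyond $y\ge0$. It therefore applies to every relaxation contained in the polytope $\{(x,y):x\in\Delta^n,\ 0\le y\le x\}$.

We leave two questions open. One is the precise decay of the failure probability for normal coefficients. The other is whether a comparable argument exists for other polyhedral ground sets, whose vertices may have fractional coordinates.

\begin{thebibliography}{9}

\bibitem{BDDK}
G.~Blekherman, S.~S. Dey, A.~Dunbar, and B.~Kocuk.
Copositive matrices with ordered off-diagonal entries.
arXiv:2605.15970, 2026.

\bibitem{BL}
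I.~M. Bomze and M.~Locatelli.
Separable standard quadratic optimization problems.
\emph{Optimization Letters}, 6:857--866, 2012.

\bibitem{ChenDNN}
X.~Chen.
Exactness of the DNN relaxation for random standard quadratic programs.
arXiv:2605.11456, 2026.

\bibitem{ChenGOE}
X.~Chen.
Singleton optimality in standard quadratic programs with the GOE.
arXiv:2605.18620, 2026.

\bibitem{CPZ}
X.~Chen, J.~Peng, and S.~Zhang.
Sparse solutions to random standard quadratic optimization problems.
\emph{Mathematical Programming}, 141:273--293, 2013.

\bibitem{DK}
S.~S. Dey and B.~Kocuk.
Convexification of a separable function over a polyhedral ground set.
arXiv:2510.16595, 2025. Numbering and comparisons refer to the October 2025 version.

\bibitem{GY}
Y.~G. G\"okmen and E.~A. Y{\i}ld{\i}r{\i}m.
On standard quadratic programs with exact and inexact doubly nonnegative relaxations.
\emph{Mathematical Programming}, 193:365--403, 2022. arXiv:2002.12659.

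\end{thebibliography}

\end{document}
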